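\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Must the accelerated PDHGM be overtaken?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated versions of the Chambolle--Pock method have better worst-case rates than the version with constant step lengths, yet are often overtaken by it. We determine whether other step lengths can prevent this. If the primal function is strongly convex, they can. One sawtooth schedule, fixed in advance, gives $O(1/N^2)$ at every iterate. It also converges linearly under an unknown error bound, with square-root dependence on the condition number up to a squared logarithm. If the primal function is strongly convex only on a subspace, they cannot. Constant steps then have the sharp rate $O(N^{-1/2})$ on that subspace. Every stable schedule that guarantees $O(N^{-a})$ with $1/2<a<1$ converges no faster than $\exp(-CN^{1-a})$ on a quadratic problem, and for $a=1$ no faster than a power of $N$. These bounds are attained up to constants in the exponent.
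\end{abstract}

\section{Introduction}

We consider the saddle point problem
\begin{equation}\label{eq:P}\tag{P}
 \min_{x\in X}\max_{y\in Y}\ \Lag(x,y):=G(x)+\ip{Kx}{y}-F^*(y),
\end{equation}
where $X$ and $Y$ are real Hilbert spaces, $K$ is bounded and linear, and $G$ and $F^*$ are closed proper convex functions. The primal-dual method of Chambolle and Pock \cite{CP11}, or PDHGM, solves \eqref{eq:P} by alternating proximal steps. When $G$ is strongly convex, primal step lengths $\tau_i$ of order $1/i$ give $\norm{x^N-\hat x}^2=O(1/N^2)$. Valkonen and Pock \cite{VP} treated functions $G$ that are strongly convex only on the range of a projection $P$. By decreasing the step length on that subspace alone, they obtained a mixed rate for $\norm{P(x^N-\hat x)}^2$, of overall order $O(1/N)$.

In their denoising experiments the accelerated method takes an early lead, and is then overtaken by the method with constant steps. They report this as a recurring effect \cite[Section 5.3]{VP}. One mechanism is easy to see. If $\tau_i$ is of order $1/i$, convergence is only polynomial even for $K=0$ and quadratic $G$, whereas constant steps converge linearly whenever an error bound holds. But the framework of \cite{VP} permits many other step lengths. Is being overtaken a defect of one update rule, or is it the price of acceleration?

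The answer depends on whether the subspace is the whole space. For step lengths chosen in advance, we obtain the following rates for $\norm{P(x^N-\hat x)}^2$.
\begin{center}
\begin{tabular}{lll}
strong convexity on & guarantee at every $N$ & same schedule under an error bound\\ \hline
the whole space & $O(N^{-2})$ & $\exp(-cN)$\\
a subspace & $O(N^{-1/2})$ & $\exp(-cN)$\\
a subspace & $O(N^{-a})$, $\frac12<a<1$ & $\exp(-cN^{1-a})$, and in general no better\\
a subspace & $O(N^{-1})$ & a power of $N$, and in general no better
\end{tabular}
\end{center}
The first line uses step lengths that repeatedly decrease and then increase again, at the same speed. The lower bounds cover all schedules that keep the iterates bounded, have bounded extrapolation parameters, and obey a weak form of the usual step length condition. Each of the parameters may otherwise vary arbitrarily.

Linear convergence for constant steps under error bounds is well known; see \cite{DLY,Jiang} for recent accounts. Non-ergodic $O(1/N^2)$ rates for objective values are available for methods with additional momentum sequences \cite{TZ}. The established ways to adapt to an unknown error bound are restarting \cite{AHLL,Fercoq23,RdA} and step length selection from observed residuals \cite{Fercoq24}. Our first result needs no restarts, averages, extra sequences or tests. Its way of mixing periods of all lengths comes from universal restart strategies \cite{LSZ,FQ}. Its proof uses a Lagrangian-based energy, as in analyses of non-convex splitting methods \cite{LP}. The phases of increasing $\tau_i$ turn a small objective error into a small residual, which is the role of OGM-G \cite{KF} in smooth minimisation.

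Our second result is closest to the non-ergodic upper bounds of order $N^{-1/2}$ in \cite{DY,LY}. For residuals, that order is attained by a single slow rotation; see, e.g., \cite{CSYZZ}. Errors on a strongly convex subspace require a different construction. With constant steps their squares are summable, so a squared error of order $N^{-1/2}$ can persist for only $O(\sqrt N)$ iterations. We therefore focus many slow rotations onto a short time window. To do so for an arbitrary schedule, we use the basic identity of de Branges' theory of canonical systems \cite{dB}. We are not aware of an earlier lower bound that relates the worst-case rate of the PDHGM to its rate on easy problems.

Section \ref{sec:schedules} fixes the setting and proves the upper bounds in the last three lines of the table. Section \ref{sec:full} treats full strong convexity, and Section \ref{sec:partial} the lower bounds. In Section \ref{sec:example} we return to denoising. The main results are Theorem \ref{thm:saw}, on Algorithm \ref{alg:saw}, and Theorem \ref{thm:price}.

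\section{Step length schedules}\label{sec:schedules}

\subsection{Background}

We fix $\gamma>0$, and scale $y$ so that $\norm K\le1$. By a \emph{problem} we mean an instance of \eqref{eq:P} that has a saddle point, together with an orthogonal projection $P$ on $X$ such that $G-\frac\gamma2\norm{P\,\cdot\,}^2$ is convex. We write $P^\perp=I-P$ and $u=(x,y)$. The saddle points $\hat u=(\hat x,\hat y)$ form the set $\hat U$ of zeros of
\[
 H(u):=\bigl(\partial G(x)+K^*y\bigr)\times\bigl(\partial F^*(y)-Kx\bigr).
\]
They all have the same component $P\hat x$.

A \emph{schedule} is a sequence of parameters $\tau_i,\tau_i^\perp,\sigma_{i+1}>0$ and $\omega_i\ge0$, for $i\ge0$, that does not depend on the problem. With $T_i:=\tau_iP+\tau_i^\perp P^\perp$, it defines the iteration
\begin{equation}\label{eq:it}
\begin{aligned}
 x^{i+1}&=(I+T_i\partial G)^{-1}(x^i-T_iK^*y^i),\\
 \bar x^{i+1}&=x^{i+1}+\omega_i(x^{i+1}-x^i),\\
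 y^{i+1}&=(I+\sigma_{i+1}\partial F^*)^{-1}(y^i+\sigma_{i+1}K\bar x^{i+1}).
\end{aligned}
\end{equation}
Algorithms 3 and 4 of \cite{VP} have this form.

\subsection{Rates, stability, and error bounds}

We call a problem \emph{normalised} if $\norm{Px},\norm{P^\perp x},\norm y\le1$ on $\dom G\times\dom F^*$. A schedule \emph{has the rate} $(\varepsilon_N)$ if
\begin{equation}\label{eq:rate}\tag{R}
 \norm{P(x^N-\hat x)}^2\le\varepsilon_N\qquad(N\ge1)
\end{equation}
for every normalised problem and every $u^0\in\dom G\times\dom F^*$. Bounded domains are the main setting of \cite{VP}, and asking for \eqref{eq:rate} only there makes our lower bound stronger.

A schedule is \emph{stable} if the iterates are bounded for every problem and every initial point, and
\begin{equation}\label{eq:S}\tag{S}
 \bar\omega:=\sup_i\omega_i<\infty,\qquad \sup_i\omega_i\tau_i^\perp\sigma_{i+1}<\infty.
\end{equation}
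The usual step length condition requires the second supremum to be less than one.

A problem satisfies an \emph{error bound} if for every bounded set $\mathcal B$ there is $L>0$ with
\begin{equation}\label{eq:EB}\tag{EB}
 \dist(u,\hat U)\le L\norm h\qquad(u\in\mathcal B,\ h\in H(u)).
\end{equation}
By Robinson's theorem on polyhedral multifunctions \cite{Robinson}, this holds in finite dimensions if $G$ and $F^*$ are piecewise linear-quadratic.

\begin{example}\label{ex:free}
Let $e$ be a unit vector with $Pe=e$ and $Ke=0$. Suppose $G(te+x')=\frac\gamma2(t-\hat t)^2+G_1(x')$ for $t\in\R$ and $x'\perp e$. Step $i$ of \eqref{eq:it} divides $\ip e{x^i}-\hat t$ by $1+\gamma\tau_i$. Hence
\begin{equation}\label{eq:free}
 \norm{P(x^N-\hat x)}\ge|\ip e{x^0-\hat x}|\exp\Bigl(-\gamma\sum_{i<N}\tau_i\Bigr).
\end{equation}
The simplest case is $K=0$ and $G=\frac\gamma2\norm{P\,\cdot\,}^2$, which satisfies \eqref{eq:EB}.
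\end{example}

\subsection{Decreasing step lengths on the subspace}

The following estimates use only the proximal point form of the method \cite{HY,VP} and standard arguments \cite{DY,LY}. We record them because Section \ref{sec:partial} will show that they are optimal.

\begin{proposition}\label{prop:upper}
Take $\tau_i^\perp=\sigma_{i+1}=1/2$ and $\omega_i=1$, and let $2\le\tau_i^{-1}\le\tau_{i+1}^{-1}\le\tau_i^{-1}+\gamma$. This schedule is stable and has a rate $O(\tau_N)$. If $\tau_i\equiv1/2$, it has a rate $O(N^{-1/2})$. Under \eqref{eq:EB}, there are $C,c>0$, depending on the problem and $u^0$, such that
\[
 \dist(u^N,\hat U)^2\le C\exp\Bigl(-c\sum_{i=1}^N\tau_i\Bigr).
\]
\end{proposition}

\begin{remark}
The choices $\tau_i^{-1}=2$ and $\tau_i^{-1}=2+\gamma i^a$ give the upper bounds in the last three lines of the table.
\end{remark}

\begin{proof}
The iteration reads $M_i(u^i-u^{i+1})\in H(u^{i+1})$, where
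\[
 M_i:=\begin{pmatrix}T_i^{-1}&-K^*\\-K&2I\end{pmatrix},\qquad
 \tfrac12\diag(T_i^{-1},2I)\le M_i\le\tfrac32\diag(T_i^{-1},2I).
\]
Partial strong convexity gives
\begin{equation}\label{eq:mono0}
 \ip{M_i(u^i-u^{i+1})}{u^{i+1}-\hat u}\ge\gamma\norm{P(x^{i+1}-\hat x)}^2.
\end{equation}
As $M_{i+1}\le M_i+\diag(\gamma P,0)$, it follows that
\begin{equation}\label{eq:fejer0}
 \norm{u^{i+1}-\hat u}_{M_{i+1}}^2+\norm{u^{i+1}-u^i}_{M_i}^2+\gamma\norm{P(x^{i+1}-\hat x)}^2\le\norm{u^i-\hat u}_{M_i}^2.
\end{equation}
This proves stability and the rate $O(\tau_N)$. If $M_i\equiv M$, then $\norm{u^{i+1}-u^i}_M$ is non-increasing by the monotonicity of $H$. Hence $\norm{u^N-u^{N-1}}_M^2\le\norm{u^0-\hat u}_M^2/N$, and \eqref{eq:mono0} gives the rate $O(N^{-1/2})$.

Under \eqref{eq:EB} we have $\dist(u^{i+1},\hat U)^2\le\frac32L^2\tau_i^{-1}\norm{u^{i+1}-u^i}_{M_i}^2$. Set $a_i:=\inf_{\hat u}\norm{u^i-\hat u}_{M_i}^2$. By \eqref{eq:fejer0},
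\[
 a_{i+1}\le\tfrac32\tau_{i+1}^{-1}\norm{P(x^{i+1}-\hat x)}^2+3\dist(u^{i+1},\hat U)^2\le C\tau_{i+1}^{-1}(a_i-a_{i+1}).
\]
Thus $a_{i+1}\le a_i/(1+\tau_{i+1}/C)$. Since $M_N\ge I$ and $\tau_i\le1/2$, the last claim follows.
\end{proof}

\section{Full strong convexity and sawtooth step lengths}\label{sec:full}

\subsection{The algorithm}

In this section $P=I$. By a \emph{tooth of height} $n$ we mean the list $1,2,\dots,n,n,\dots,2,1$, of length $2n$.

\begin{algorithm}[PDHGM with sawtooth step lengths]\label{alg:saw}
Fix $\delta\in(0,1)$ and an initial point $u^0$.
\begin{enumerate}
\item For $j=0,1,2,\dots$, form \emph{round} $j$ by listing $\lceil2^{j-k}/(k+1)^2\rceil$ teeth of height $2^k$, for $k=0,\dots,j$ in this order.
\item Concatenate the rounds into one sequence $s_0,s_1,s_2,\dots$.
\item Run \eqref{eq:it} with
\[
 \tau_i=\frac4{\gamma s_i},\qquad\sigma_i=\frac{1-\delta}{\tau_i},\qquad\omega_i=\frac{s_i}{s_{i+1}}.
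\]
\end{enumerate}
\end{algorithm}

On the rising side of a tooth, this is the usual acceleration with a fraction of the available strong convexity. On the falling side, $\tau_i$ grows back to $\tau_0$, and $\omega_i>1$. We will show that the falling side loses none of the accuracy already gained, and that it reduces the residual.

We write $\hat U=\{\hat x\}\times\hat Y$, and denote the error in the dual objective by
\[
 \Delta(y):=\Lag(\hat u)-\min_x\Lag(x,y)\ge0.
\]

\subsection{Three monotone quantities}\label{sec:three}

Here we use only that the $s_i$ are positive integers with $|s_{i+1}-s_i|\le1$. We pass to the variables $\sqrt\gamma\,x/2$ and $2y/\sqrt{(1-\delta)\gamma}$. This leaves the values of $\Lag$ unchanged, and lets us assume
\begin{equation}\label{eq:scaled}
 \gamma=4,\qquad\tau_i=1/s_i,\qquad\sigma_i=s_i,\qquad\norm K^2\le1-\delta.
\end{equation}
Put $v_i:=s_i(x^i-x^{i+1})$, $d_i:=y^{i+1}-y^i$, and $\xi_i:=(v_i,d_i)$. Define
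\[
 Q:=\begin{pmatrix}I&K^*\\K&I\end{pmatrix},\qquad(p^{i+1},q^{i+1}):=Q\xi_i,\qquad E_{i+1}:=\ip{Q\xi_i}{\xi_i}.
\]
For any $\xi=(v,d)$ and $(p,q)=Q\xi$, completing squares shows
\begin{equation}\label{eq:Q}
 \ip{Q\xi}\xi\ge\max\{\norm p^2,\norm q^2,\delta\norm d^2\}.
\end{equation}

The two proximal steps say that, for $i\ge1$,
\begin{equation}\label{eq:incl}
 p^i-K^*y^i=v_{i-1}-K^*y^{i-1}\in\partial G(x^i),\qquad Kx^i-q^i/s_i\in\partial F^*(y^i).
\end{equation}
Consequently, for all $x$ and $y$,
\begin{align}
 \Lag(x,y^i)&\ge\Lag(u^i)+\ip{p^i}{x-x^i}+2\norm{x-x^i}^2\ge\Lag(u^i)-E_i/8,\label{eq:Lx}\\
 \Lag(x^i,y)&\le\Lag(u^i)+\ip{q^i}{y-y^i}/s_i.\label{eq:Ly}
\end{align}
Comparing \eqref{eq:incl} at $i$ and $i+1$, we also obtain from monotonicity that
\begin{equation}\label{eq:mono}
 A_i:=\ip{p^i-v_i}{v_i}\ge\frac4{s_i}\norm{v_i}^2,\qquad\ip{q^i-\omega_iq^{i+1}}{d_i}\ge\ip{Kv_i}{d_i}.
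\end{equation}

Besides $E_i$, we follow a distance and an energy,
\begin{align*}
 V_i&:=s_i^2\norm{x^i-\hat x}^2-2s_i\ip{K(x^i-\hat x)}{y^i-\hat y}+\norm{y^i-\hat y}^2,\\
 W_i&:=\Lag(\hat u)-\Lag(u^i)+E_i/2.
\end{align*}
The first claim of the next lemma is the testing estimate of \cite{VP}.

\begin{lemma}\label{lem:three}
We have $V_{i+1}+E_{i+1}\le V_i$ for $i\ge0$. The sequences $E_i/s_i^2$ and $W_i$ are non-increasing for $i\ge1$.
\end{lemma}

\begin{proof}
We drop the index $i$ from $s_i,\omega_i,v_i,d_i$ and $A_i$.

\emph{The distance.} Let $\tilde x:=x^{i+1}-\hat x$ and $\tilde y:=y^{i+1}-\hat y$. Expanding $V_i$ gives
\[
 V_i=s^2\norm{\tilde x}^2-2s\ip{K\tilde x}{\tilde y}+\norm{\tilde y}^2+E_{i+1}+2s\ip{p^{i+1}}{\tilde x}-2\ip{q^{i+1}}{\tilde y}.
\]
By \eqref{eq:incl} and $0\in H(\hat u)$, we have $\ip{p^{i+1}}{\tilde x}\ge4\norm{\tilde x}^2+\ip{K\tilde x}{\tilde y}$ and $\ip{q^{i+1}}{\tilde y}\le s_{i+1}\ip{K\tilde x}{\tilde y}$. The claim follows from $s^2+8s\ge s_{i+1}^2$.

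\emph{The residual.} Let $\zeta:=\xi_{i-1}-\omega\xi_i$, so that $Q\zeta=(g,q^i-\omega q^{i+1})$ with $g:=p^i-\omega p^{i+1}$. By \eqref{eq:Q} and \eqref{eq:mono},
\[
 E_i-\omega^2E_{i+1}=\ip{Q\zeta}\zeta+2\omega\ip{Q\zeta}{\xi_i}\ge\norm g^2+2\omega\ip gv+2\omega\ip{Kv}d.
\]
Here $\omega\ip{Kv}d=\omega\ip{p^{i+1}-v}v=A+(1-\omega)\norm v^2-\ip gv$. Substituting this and minimising over $g$, we get
\[
 E_i-\omega^2E_{i+1}\ge2A+(1-\omega^2)\norm v^2\ge(1+8/s-\omega^2)\norm v^2.
\]
If $s=1$, then $\omega\le1$. If $s\ge2$, then $\omega^2\le s^2/(s-1)^2\le1+6/s$. In both cases $\omega^2E_{i+1}\le E_i$, as required.

\emph{The energy.} Let $b:=\ip{q^{i+1}}d/s_{i+1}$. Since $Q\ge0$, \eqref{eq:mono} gives
\[
 \tfrac12(E_i-E_{i+1})\ge\ip{Q(\xi_{i-1}-\xi_i)}{\xi_i}=A-\ip{Kv}d+\ip{q^i-q^{i+1}}d\ge A+(s-s_{i+1})b.
\]
We estimate $\Lag(x^{i+1},y^i)$ from below by \eqref{eq:Lx}, and from above by \eqref{eq:Ly} at index $i+1$. This yields
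\[
 \Lag(u^{i+1})-\Lag(u^i)\ge b-(A+\norm v^2)/s+2\norm v^2/s^2.
\]
Adding the two estimates, and using $(1-1/s)A\ge4(1-1/s)\norm v^2/s$, we find
\[
 W_i-W_{i+1}\ge\frac{3s-2}{s^2}\norm v^2+(1+s-s_{i+1})b.
\]
Now $\ip{q^{i+1}}d=\norm d^2+\ip{Kv}d\ge-\norm v^2/4$ and $s_{i+1}\ge s/2$, so $b\ge-\norm v^2/(2s)$. The coefficient of $b$ lies in $[0,2]$. Therefore $W_i-W_{i+1}\ge(2s-2)s^{-2}\norm v^2\ge0$.
\end{proof}

The energy controls the errors that interest us. We minimise over $x$ in \eqref{eq:Lx}, and also take $x=\hat x$ there, using $\Lag(\hat x,y^i)\le\Lag(\hat u)$. These give, respectively,
\begin{equation}\label{eq:Wlow}
 W_i\ge\Delta(y^i)+\tfrac38E_i,\qquad W_i\ge\tfrac32\norm{x^i-\hat x}^2.
\end{equation}
Taking $y\in\hat Y$ in \eqref{eq:Ly} gives a bound in the other direction,
\begin{equation}\label{eq:Wup}
 W_i\le\dist(y^i,\hat Y)\sqrt{E_i}/s_i+E_i/2.
\end{equation}
Finally, let $l\ge1$ be an index at the top of a tooth of height $n$, and let $m$ be the last index of that tooth. Then $s_l=n$ and $s_m=1$, so Lemma \ref{lem:three} and \eqref{eq:Wlow} show
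\begin{equation}\label{eq:tooth}
 E_m\le\frac{E_l}{n^2}\le\frac{8W_l}{3n^2}.
\end{equation}

\subsection{Convergence result}

We state the result in the original variables.

\begin{theorem}\label{thm:saw}
Let $G$ be strongly convex with factor $\gamma$, let $\norm K\le1$, and let $\hat u$ be a saddle point. Put $D_0:=\gamma\norm{x^0-\hat x}^2+\gamma^{-1}\norm{y^0-\hat y}^2$. The iterates of Algorithm \ref{alg:saw} are bounded, and the following hold for all $N\ge1$, with $C,c>0$ depending only on $\delta$.
\begin{enumerate}
\item[(i)] For all $x\in X$ and $y\in Y$,
\[
 \gamma\norm{x^N-\hat x}^2+\Delta(y^N)\le\frac{CD_0}{N^2},\qquad
 \Lag(x^N,y)-\Lag(x,y^N)\le C\,\frac{D_0+\gamma^{-1}\norm{y-\hat y}^2}{N^2}.
\]
\item[(ii)] Suppose $\Delta(y^i)\ge\frac\mu2\dist(y^i,\hat Y)^2$ for some $\mu>0$ and all $i\ge1$. With $\kappa:=1+1/(\gamma\mu)$,
\[
 \gamma\norm{x^N-\hat x}^2+\Delta(y^N)\le CD_0\exp\Bigl(-\frac{cN}{\sqrt\kappa\,\log^2(2\kappa)}\Bigr),
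\]
and $y^N$ converges linearly to a point of $\hat Y$. Such a $\mu$ exists whenever \eqref{eq:EB} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to the logarithms, (ii) is the rate of \cite[Algorithm 3]{CP11}. That method needs $F^*$ to be strongly convex with a known factor $\mu$. Here $\mu$ is not an input, and the dual solution need not be unique.
\end{remark}

\begin{proof}
We work in the scaling \eqref{eq:scaled}. Put $R^2:=V_0/\delta\le CD_0$. Since $V_i\ge\delta\norm{y^i-\hat y}^2$ and $V_i\ge\delta\norm{x^i-\hat x}^2$, Lemma \ref{lem:three} shows that the iterates are bounded, with $\norm{y^i-\hat y}\le R$ and $E_i\le R^2$. Hence \eqref{eq:Wup} gives
\begin{equation}\label{eq:WR}
 W_i\le\tfrac32R\sqrt{E_i}\le\tfrac32R^2.
\end{equation}
Let $m_j$ be the last index of round $j$; thus $m_0=1$. Round $j$ has length at most $2^{j+1}\pi^2/6+2^{j+2}\le8\cdot2^j$. Given $N$, choose $J$ with $m_J\le N<m_{J+1}$. Then $2^J\ge N/32$.

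(i) Round $j$ ends with a tooth of height $2^j$. For $j\ge1$, the monotonicity of $W_i$, \eqref{eq:tooth} and \eqref{eq:WR} therefore give
\[
 E_{m_j}\le\tfrac83\,4^{-j}W_{m_{j-1}},\qquad W_{m_j}\le2^{-j}R\sqrt{6W_{m_{j-1}}}.
\]
By induction, $W_{m_j}\le24R^24^{-j}$ and $\sqrt{E_{m_j}}\le16R\,4^{-j}$ for all $j\ge0$. Lemma \ref{lem:three} carries these bounds to the index $N$:
\[
 W_N\le24R^24^{-J},\qquad\sqrt{E_N}/s_N\le16R\,4^{-J}.
\]
The first claim follows from \eqref{eq:Wlow}. For the second, \eqref{eq:Lx}, \eqref{eq:Ly} and \eqref{eq:Wlow} give
\[
 \Lag(x^N,y)-\Lag(x,y^N)\le W_N/3+(R+\norm{y-\hat y})\sqrt{E_N}/s_N.
\]

(ii) In the scaled variables the growth constant is $\mu':=(1-\delta)\gamma\mu/4$. By \eqref{eq:Wlow}, $\dist(y^i,\hat Y)^2\le2W_i/\mu'$. With Young's inequality, \eqref{eq:Wup} then gives $W_i\le(1+2/\mu')E_i$. Let $k$ be the least integer with $4^k\ge6(1+2/\mu')$. By \eqref{eq:tooth}, every tooth of height $2^k$ at least halves the energy, and no step increases it.

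If $J\ge k$, round $J$ contains at least $2^{J-k}/(k+1)^2$ such teeth. If $J<k$, this number is less than one. In both cases
\[
 W_N\le3R^2\,2^{-2^{J-k}/(k+1)^2}.
\]
Since $2^k\le C\sqrt\kappa$ and $2^J\ge N/32$, the estimate follows. Moreover, $\delta\norm{d_i}^2\le E_{i+1}\le\frac83W_{i+1}$, so $y^N$ converges linearly. Its limit lies in $\hat Y$, because $\dist(y^N,\hat Y)\to0$.

It remains to derive quadratic growth from \eqref{eq:EB}. This implication is known \cite{DL}, and the argument is short. The map $x(y):=\nabla G^*(-K^*y)$ is Lipschitz, and $h\in\partial\Delta(y)$ implies $(0,h)\in H(x(y),y)$. So there is $L$ such that $\dist(y,\hat Y)\le L\norm h$ whenever $\norm{y-\hat y}\le R$ and $h\in\partial\Delta(y)$. For $y$ in this ball, $y':=(I+L\partial\Delta)^{-1}(y)$ also lies in the ball. Therefore $\dist(y',\hat Y)\le\norm{y-y'}$, while $\norm{y-y'}^2\le L\Delta(y)$. Hence $\dist(y,\hat Y)^2\le4L\Delta(y)$.
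\end{proof}

\begin{remark}
The same schedule adapts to H\"older growth. Suppose $\dist(y^i,\hat Y)\le L\Delta(y^i)^\vartheta$ with $0<\vartheta<1/2$. Then \eqref{eq:Wlow} and \eqref{eq:Wup} give $W_i^{1-\vartheta}\le C\sqrt{E_i}$, with $C$ depending on the problem. By \eqref{eq:tooth}, $W_{m_j}^{1-\vartheta}\le C2^{-j}W_{m_{j-1}}^{1/2}$. As $1-\vartheta>1/2$, induction yields $W_N=O(N^{-2/(1-2\vartheta)})$. This is the rate of restarted accelerated gradient methods \cite{RdA}.
\end{remark}

\section{The price of acceleration on a subspace}\label{sec:partial}

\subsection{A bound on the step lengths}

We return to general $P$. The next theorem shows that nothing like Algorithm \ref{alg:saw} exists there.

\begin{theorem}\label{thm:price}
Let a stable schedule have the rate $(\varepsilon_N)$, where $\varepsilon_N$ is non-increasing, $\varepsilon_N\ge1/N$, and $\sqrt N\varepsilon_N\to0$. Then there is a constant $C$ such that
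\begin{equation}\label{eq:price}
 \sum_{i<N}\tau_i\le C\sum_{i=1}^N\varepsilon_i\qquad(N\ge1).
\end{equation}
Consequently, on every problem as in Example \ref{ex:free},
\[
 \norm{P(x^N-\hat x)}\ge|\ip e{x^0-\hat x}|\exp\Bigl(-\gamma C\sum_{i=1}^N\varepsilon_i\Bigr).
\]
\end{theorem}

\begin{remark}
Any rate $o(N^{-1/2})$ can be enlarged to one that satisfies the hypotheses. Hence the rate $O(N^{-1/2})$ of constant steps cannot be improved to $o(N^{-1/2})$. Any stable schedule that does achieve $o(N^{-1/2})$ is slower than $\exp(-c\sqrt N)$ on Example \ref{ex:free}, for every $c>0$, unless $\ip e{x^0-\hat x}=0$. For $\varepsilon_N$ of order $N^{-a}$, the theorem matches Proposition \ref{prop:upper}.
\end{remark}

The proof uses only projections of rank one. We store energy in slow rotations of $(P^\perp x,y)$, which the method damps very weakly. A soft threshold hides them from $Px$ until they come into phase. They then exert a force on $Px$ during a short window, and \eqref{eq:rate} limits the sum of the $\tau_i$ in that window.

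For the rest of this section we fix a schedule and a rate as in the theorem. Constants may depend on these and on $\gamma$.

\subsection{Bilinear problems}

Write $\alpha_i:=\tau_i^\perp$, $\beta_i:=\sigma_{i+1}$, and $m_i:=\omega_i\alpha_i\beta_i$. We measure time by the clock
\[
 t_n:=\sum_{i<n}(\alpha_i+\beta_i).
\]
By \eqref{eq:S}, $m_i\le(\sup_jm_j)^{1/2}(\bar\omega\alpha_i\beta_i)^{1/2}$. Hence there is $C_0>0$ with
\begin{equation}\label{eq:damp}
 \sum_{i<n}m_i\le C_0t_n.
\end{equation}

The clock tends to infinity. To see this, take $X=\R^2$, $P(r,w)=(r,0)$ and $K=0$. Let $G(r,w)$ equal $\gamma r^2/2$ if $r=w\in[-1,1]$, and $+\infty$ otherwise. Starting from $r^0=w^0=1$, we get $r^{i+1}\ge r^i/(1+\gamma\alpha_i)$. So $\varepsilon_N\to0$ forces $\sum_i\alpha_i=\infty$.

Now let $\Theta$ be a self-adjoint operator on a Hilbert space $Z$, with $\norm\Theta\le1$. Take $X=\R\times Z$, $Y=Z$, $P(r,w)=(r,0)$, $G=\gamma r^2/2$, $F^*=0$, and $K(r,w)=\Theta w$. Then
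\begin{equation}\label{eq:bil}
 w^{i+1}=w^i-\alpha_i\Theta y^i,\qquad y^{i+1}=y^i+\beta_i\Theta w^{i+1}-m_i\Theta^2y^i.
\end{equation}
For scalar $\Theta=\theta$, let $\Phi_n(\theta)$ be the $2\times2$ matrix that takes $(w^0,y^0)$ to $(w^n,y^n)$. Its entries are polynomials of degree at most $2n$, and
\begin{equation}\label{eq:det}
 \det\Phi_n(\theta)=\prod_{i<n}(1-m_i\theta^2).
\end{equation}
We apply stability with $\Theta$ equal to multiplication by $\theta$ on $L^2(-1,1)$. The uniform boundedness principle gives
\[
 1\le B:=\sup_{n\ge0}\ \sup_{|\theta|\le1}\norm{\Phi_n(\theta)}<\infty.
\]
The off-diagonal entries of $\Phi_n'(0)$ are $-\sum_{i<n}\alpha_i$ and $\sum_{i<n}\beta_i$. Bernstein's inequality states that $|f'(0)|\le d\max_{[-1,1]}|f|$ for polynomials $f$ of degree at most $d$. It follows that
\begin{equation}\label{eq:clock}
 t_n\le4Bn.
\end{equation}

\subsection{Focusing the rotations}

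\begin{lemma}\label{lem:focus}
There are constants $\nu\in(0,1/8]$, $\Lambda\ge1$ and $T_0$ with the following property. Let $T:=t_n\ge T_0$. Then there are a Hilbert space $Z$, a self-adjoint $\Theta$ with $\norm\Theta\le1/2$, and $k,y^0\in Z$ with $\norm k\le1$, such that the solution of \eqref{eq:bil} from $(0,y^0)$ satisfies
\begin{enumerate}
\item[(a)] $\norm{(w^i,y^i)}\le1/2$ for all $i$;
\item[(b)] $|\ip k{y^i}|\le2\nu$ if $t_i\le T-\Lambda\sqrt T$;
\item[(c)] $\ip k{y^i}\ge4\nu$ if $T-\sqrt T\le t_i\le T$.
\end{enumerate}
Moreover, for $i\le j\le n$, the solution operator of \eqref{eq:bil} from step $i$ to step $j$ has norm at most $2B^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the extrapolation.} Define $\rho_0>0$ by $4B^2C_0\rho_0^2=1$, and put $\theta_*:=\rho_0/\sqrt T$. We take $T_0$ so large that $\theta_*\le1/2$. Let $\theta$ be real with $|\theta|\le\theta_*$, and let $i\le j\le n$. By \eqref{eq:damp} and \eqref{eq:det}, $\det\Phi_i(\theta)\ge1/2$. For $2\times2$ matrices $\norm{\Phi^{-1}}=\norm\Phi/|\det\Phi|$, so
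\begin{equation}\label{eq:trans}
 \norm{\Phi_j(\theta)\Phi_i(\theta)^{-1}}\le2B^2.
\end{equation}
Define $\Psi_j(\theta)$ like $\Phi_j(\theta)$, but with all $m_i$ replaced by zero. Variation of constants gives
\[
 \Psi_j=\Phi_j+\theta^2\sum_{i<j}m_i\Phi_j\Phi_{i+1}^{-1}\diag(0,1)\Psi_i.
\]
By \eqref{eq:damp}, \eqref{eq:trans} and the choice of $\rho_0$,
\begin{equation}\label{eq:pert}
 \norm{\Psi_j(\theta)}\le2B,\qquad\norm{\Psi_j(\theta)-\Phi_j(\theta)}\le4B^3C_0T\theta^2.
\end{equation}

Let $\chi(t)$ equal one on $\bigcup_i[t_i,t_i+\alpha_i)$, and zero elsewhere. Then $\Psi_j(\theta)$ is the fundamental matrix, at time $t_j$, of the system
\begin{equation}\label{eq:ode}
 w'=-\theta\chi y,\qquad y'=\theta(1-\chi)w.
\end{equation}
At times in $[t_j,t_{j+1}]$, each row of the fundamental matrix is a convex combination of the corresponding rows of $\Psi_j$ and $\Psi_{j+1}$. On $[0,T]$ it thus has norm at most $3B$, and it has determinant one. All transition matrices of \eqref{eq:ode} on $[0,T]$ are therefore bounded by $B_1:=9B^2$, for real $|\theta|\le\theta_*$.

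\emph{Step 2: primal and dual steps are balanced.} For an interval $I\subset[0,T]$, put $A:=\int_I\chi$ and $A':=\int_I(1-\chi)$. Take $\theta=\min\{\theta_*,1/(2B_1A)\}$, and solve \eqref{eq:ode} from $(1,0)$ at the left end of $I$. On $I$ we have $|y|\le B_1$, and hence $w\ge1/2$. At the right end this gives $\theta A'/2\le y\le B_1$. Thus $A'\le\max\{2B_1/\theta_*,4B_1^2A\}$. Starting from $(0,1)$ gives the same bound with $A$ and $A'$ exchanged. With $c_0:=1/(8B_1^2)$, we conclude that
\begin{equation}\label{eq:bal}
 |I|>4B_1/\theta_*\quad\Longrightarrow\quad\int_I\chi\ge c_0|I|\ \text{ and }\ \int_I(1-\chi)\ge c_0|I|.
\end{equation}

Let $0<\rho<\min\{1/2,\rho_0/(4B_1)\}$ be a constant to be fixed below, and put
\[
 \theta_0:=\rho/\sqrt T,\qquad\eta:=\rho\theta_0,\qquad\ell:=1/\eta=\sqrt T/\rho^2.
\]
Then \eqref{eq:bal} applies to intervals of length $1/\theta_0$ or $\ell$. We enlarge $T_0$, depending on $\rho$, so that $2\ell\le T$. In Steps 3 and 4, the constants $\nu_0$, $C_1$ and $C$ do not depend on $\rho$.

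\emph{Step 3: an imaginary frequency.} For complex $\theta$, let $(w,y)(t,\theta)$ solve \eqref{eq:ode} from $(0,1)$ at $t=0$. Both components are polynomials in $\theta$. Write $\ii$ for the imaginary unit. The functions $y_+:=y(\cdot,\ii\eta)$ and $w_+:=\ii w(\cdot,\ii\eta)$ satisfy
\[
 w_+'=\eta\chi y_+,\qquad y_+'=\eta(1-\chi)w_+.
\]
They are therefore real, non-negative and non-decreasing. For $0\le t\le T-\ell$, \eqref{eq:bal} gives
\[
 w_+(t+\ell)\ge c_0y_+(t),\qquad y_+(t+\ell)\ge y_+(t)+c_0w_+(t).
\]
In particular, $y_+(t+2\ell)\ge(1+c_0^2)y_+(t)$ for $t\le T-2\ell$. Since $(y_++w_+)'\le\eta(y_++w_+)$, we also have
\[
 y_+(T-\ell)\ge c_0(y_++w_+)(T-2\ell)\ge5\nu_0(y_++w_+)(T),\qquad\nu_0:=c_0\exp(-2)/5.
\]
Hence there is $C_1\ge1$ such that $\varphi(t):=y_+(t)/(y_++w_+)(T)$ satisfies
\begin{equation}\label{eq:profile}
 0\le\varphi(t)\le\nu_0\quad(0\le t\le T-C_1\ell),\qquad\varphi(t)\ge5\nu_0\quad(T-\ell\le t\le T).
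\end{equation}

\emph{Step 4: synthesis from real frequencies.} We now approximate $\varphi$ by a superposition of solutions with real $\theta$. Differentiating $\Imag(y\bar w)$ along \eqref{eq:ode} shows that $\mathcal E(\theta):=y(T,\theta)+\ii w(T,\theta)$ satisfies
\begin{equation}\label{eq:dB}
 |\mathcal E(\theta)|^2=|w(T,\theta)|^2+|y(T,\theta)|^2+2\Imag\theta\int_0^T\bigl(\chi|y|^2+(1-\chi)|w|^2\bigr)\,dt.
\end{equation}
So $\mathcal E$ has no zeros in the closed upper half-plane. Put $g_t(\theta):=y(t,\theta)/\mathcal E(\theta)$ for $t\in[0,T]$, and note that $g_t(\ii\eta)=\varphi(t)$.

Let $\theta=\theta_0\exp(\ii\psi)$ with $0<\psi<\pi$. Choose an interval $I\subset[0,T]$ of length $1/\theta_0$ that contains $t$. By \eqref{eq:bal} and \eqref{eq:dB}, some $t'\in I$ has $|g_{t'}(\theta)|^2\le1/(c_0\sin\psi)$. By \eqref{eq:ode}, the Cauchy--Schwarz inequality and \eqref{eq:dB},
\[
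 |g_t(\theta)-g_{t'}(\theta)|\le\frac{\theta_0}{|\mathcal E(\theta)|}\int_I(1-\chi)|w|\le(\sin\psi)^{-1/2}.
\]
Thus $|g_t(\theta)|\le C(\sin\psi)^{-1/2}$, which is integrable in $\psi$.

Let $\lambda$ be the measure on $[-\theta_0,\theta_0]$ with density $\eta/(\pi(\theta^2+\eta^2))$. Its mass is at most one. We integrate $g_t$ times this density around the upper half-disc of radius $\theta_0$. The pole at $\ii\eta$ contributes $\varphi(t)$. On the arc, the density has modulus at most $\rho/\theta_0$. Hence
\begin{equation}\label{eq:synth}
 \Bigl|\int g_t\,d\lambda-\varphi(t)\Bigr|\le C\rho\qquad(0\le t\le T).
\end{equation}

Take for $Z$ the real space $L^2(\lambda)$, and for $\Theta$ multiplication by $\theta$. Let $k\equiv1$ and $y^0:=\Real(1/\mathcal E)/(4B^2)$. On $[-\theta_0,\theta_0]$ we have $|\mathcal E|\ge1/(2B)$, by \eqref{eq:pert}, \eqref{eq:dB} and $\det\Psi_n=1$. So $\norm{y^0}\le1/(2B)$, which gives (a). The last claim of the lemma is \eqref{eq:trans}. Since $y(t,\theta)$ is real for real $\theta$, \eqref{eq:pert} and \eqref{eq:synth} give
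\[
 |4B^2\ip k{y^i}-\varphi(t_i)|\le C\rho\qquad(i\le n).
\]
We fix $\rho$ so that $C\rho\le\nu_0$. Then (b) and (c) follow from \eqref{eq:profile}, with $\nu:=\nu_0/(4B^2)$ and $\Lambda:=C_1/\rho^2$.
\end{proof}

\subsection{Coupling to the strongly convex coordinate}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For $T>0$, put $N(T):=\lceil T/(8B)\rceil$. We first show that, whenever $T=t_n$ is large enough,
\begin{equation}\label{eq:window}
 \sum_{i:\ T-\sqrt T\le t_i\le T}\tau_i\le C\sqrt T\,\varepsilon_{N(T)}.
\end{equation}
Take $Z,\Theta,k,y^0$ from Lemma \ref{lem:focus}, and set
\[
 U:=\sqrt{\varepsilon_{N(T)}},\qquad C_2:=2B^2(1+2\bar\omega)\Lambda,\qquad b:=\frac\nu{C_2U\sqrt T}.
\]
For $T\ge2$ we have $U^2\ge1/N(T)\ge1/T$, so $b\le1/8$. The assumption $\sqrt N\varepsilon_N\to0$ gives $U^2\sqrt T\to0$. For large $T$ we therefore have
\begin{equation}\label{eq:large}
 U<1,\qquad\gamma U\le\nu b/2,\qquad\Lambda\sqrt T\le T/2.
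\end{equation}

On $X=\R\times Z$ and $Y=Z$, with $P(r,w)=(r,0)$, consider
\begin{gather*}
 G(r,w)=\frac\gamma2r^2+2\nu b|r|+\iota_{\{|r|\le1\}}+\iota_{\{\norm w\le1\}},\qquad F^*(y)=\iota_{\{\norm y\le1\}},\\
 K(r,w)=\Theta w-brk,
\end{gather*}
where $\iota$ denotes a convex indicator function. This is a normalised problem with $\norm K\le1$, and the origin is a saddle point. We start from $x^0=0$ and $y^0$.

Let $i_0$ be the first index with $t_{i_0}>T-\Lambda\sqrt T$. If $r^i=0$ and $|\ip k{y^i}|\le2\nu$, the proximal step gives $r^{i+1}=0$. By (a), (b) and induction, $r^i=0$ for all $i\le i_0$. By \eqref{eq:clock} and \eqref{eq:large}, $i_0\ge N(T)$. The rate \eqref{eq:rate} therefore shows that
\[
 |r^i|\le U\qquad\text{for all }i.
\]

Apart from the projections onto the unit balls, $(w^i,y^i)$ obeys \eqref{eq:bil} with the additional term $-b\beta_i\bar r^{i+1}k$ in the second equation. This term vanishes for $i<i_0$, and $|\bar r^{i+1}|\le(1+2\bar\omega)U$. Up to step $n$, the solution of this forced linear recursion differs from the solution in Lemma \ref{lem:focus} by at most
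\[
 2B^2b(1+2\bar\omega)U\sum_{i=i_0}^{n-1}\beta_i\le C_2bU\sqrt T=\nu.
\]
By (a) it stays inside the unit balls, so it coincides with the actual iterates.

By (c), we thus have $\ip k{y^i}\ge3\nu$ for the indices in \eqref{eq:window}. As $|r^{i+1}|<1$, the optimality condition for $r^{i+1}$ and \eqref{eq:large} give
\[
 r^{i+1}-r^i\ge\tau_i\bigl(b\ip k{y^i}-2\nu b-\gamma U\bigr)\ge\tau_i\nu b/2.
\]
These indices are consecutive, so the left-hand sides sum to at most $2U$. Hence the sum in \eqref{eq:window} is at most $4U/(\nu b)=4C_2\nu^{-2}U^2\sqrt T$. This proves \eqref{eq:window}.

It remains to add up the windows. For large $j$, split $[2^j,2^{j+1})$ into $\lceil2^{j/2}\rceil$ intervals of length at most $2^{j/2}$. In each interval that contains a clock value, apply \eqref{eq:window} with the largest such value. Writing $N_j:=N(2^j)$, we obtain
\[
 \sum_{i:\ 2^j\le t_i<2^{j+1}}\tau_i\le C2^j\varepsilon_{N_j}\le C'\sum_{N_{j-1}<i\le N_j}\varepsilon_i.
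\]
The second inequality uses the monotonicity of $\varepsilon_i$, and $N_j-N_{j-1}\ge2^j/(32B)$ for large $j$. By \eqref{eq:clock}, indices $i<N$ occur only in blocks with $2^j\le4BN$, and these have $N_j\le N$. Since $t_i\to\infty$, only finitely many indices lie outside the blocks with large $j$. Their contribution is absorbed into the constant, because $\varepsilon_1\ge1$. Summing over $j$ gives \eqref{eq:price}, and the final claim follows from \eqref{eq:free}.
\end{proof}

\section{Examples from image processing}\label{sec:example}

We compare two discrete denoising models for an image $v$ with data $f$. We use anisotropic norms, so that both are piecewise linear-quadratic and satisfy \eqref{eq:EB}. The discrete gradient is assumed to vanish on constant images.

\paragraph{Total variation.}
In the problem $\min_v\frac12\norm{v-f}^2+\alpha\norm{\nabla v}_1$, the function $G$ is strongly convex. Algorithm \ref{alg:saw} has a duality gap of order $O(1/N^2)$ at every iterate, and it converges linearly.

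\paragraph{Total generalised variation.}
The second-order model of \cite{BKP}, whose isotropic form is tested in \cite{VP}, is
\[
 \min_{v,w}\ \tfrac12\norm{v-f}^2+\alpha\norm{\nabla v-w}_1+\beta\norm{\nabla_{\mathrm{sym}}w}_1.
\]
Here $P(v,w)=(v,0)$. Example \ref{ex:free} applies, with $e$ given by a constant image of unit norm and $w=0$. Suppose that $v^0$ and $f$ have different means, as they do for $v^0=0$ and positive data. Take any stable schedule with a rate $O(1/N)$ in the sense of \eqref{eq:rate}. By Theorem \ref{thm:price}, its error is bounded below by a negative power of $N$. By Proposition \ref{prop:upper}, constant steps converge linearly. Every such schedule is therefore overtaken.

\paragraph{Scope of the lower bound.}
Theorem \ref{thm:price} concerns the iterates themselves. With constant steps, \eqref{eq:fejer0} shows that the mean of the $Px^i$ over $N/2<i\le N$ has squared error $O(1/N)$, and under \eqref{eq:EB} this mean converges linearly. On a proper subspace, averaging thus achieves a combination that no stable schedule can. The theorem does not cover step lengths that depend on the iterates. Nor does it cover schedules with $\tau_i^\perp\to\infty$, such as Algorithm 4 of \cite{VP}; by \eqref{eq:clock}, these are not stable.

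\end{document}
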